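# Continuation Methods for Matrix Completion at Any Oversampling Rate Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ matrix of rank $r$ has $r(2n-r)$ degrees of freedom and, in general, cannot be recovered from fewer entries. Riemannian methods are routinely run with a small multiple of this number, and continuation has been observed to help them when the singular values decay quickly. The available guarantees, however, require a multiple that grows with $n$. We analyze a continuation method that passes from the nuclear norm to the rank, with one Riemannian Gauss–Newton correction per step. For random singular vectors and $\log^5 n\ll r\le n/\log n$, we prove that it converges linearly at a constant oversampling rate, whatever the singular values. If these decay geometrically, every oversampling rate above one suffices, which is optimal. The main ingredient is a bound, independent of $n$ and $r$, on the condition number of the Riemannian Hessian at such rates.

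## 1. Introduction

The purpose of this work is to determine how many entries a continuation method needs in order to complete a low-rank matrix. We begin with the standard formulation. A matrix $A\in\mathbb R^{n\times n}$ is known only on an index set $\Omega$. Let $P_\Omega$ set all other entries to zero and let $A_\Omega=P_\Omega A$. Following [Van13], one minimizes

$$\tfrac12\|P_\Omega X-A_\Omega\|_F^2,\qquad X\in\mathcal M_r, \tag{1.1}$$

over the manifold $\mathcal M_r$ of matrices of rank $r$. The amount of data is measured by the *oversampling rate*

$$\mathrm{OS}=\frac{|\Omega|}{\dim\mathcal M_r}=\frac{|\Omega|}{r(2n-r)}.$$

Recovery of a generic matrix is impossible when $\mathrm{OS}<1$.

Direct optimization of (1.1) tends to stagnate when the singular values of $A$ decay quickly. Vandereycken [Van13] addressed this by a homotopy in the rank. Séguin and Kressner [SK21] developed predictor-corrector continuation on Riemannian manifolds and applied it successfully to such a matrix at $\mathrm{OS}=3$. Their existence theorem assumes that the Riemannian Hessian is invertible. It does not say at which oversampling rates this holds, or whether continuation reaches $A$.

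The recovery guarantees known to us do not cover a constant oversampling rate. Nuclear norm minimization [CR09, Gro11] recovers an incoherent matrix from $O(nr\log r\log n)$ entries [DC20]. Nonconvex and stagewise methods [KMO10, HW14, JN15, KLL+23] lose further factors in $r$ or $\log n$. Even for Gaussian measurements, nuclear norm minimization needs $\mathrm{OS}\approx3$ when $r\ll n$ [ALMT14]. Recovery close to $\mathrm{OS}=1$ has been seen in experiments [KM21, ZN22], predicted by statistical physics [KKM+16], and approached by message passing for dense measurements [RG18]. Algebraic results on identifiability [KTT15] and on the rigidity of random graphs [PP24] give neither a condition number nor an efficient recovery method at this rate.

We prove that, for random singular vectors, a continuation method recovers $A$ from

$$(1+\varepsilon)\dim\mathcal M_r+C_\varepsilon\,n\,(w+\log^5n) \tag{1.2}$$

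random entries. Here $w$ is the number of indices over which the singular values drop by a factor $n$. One can always take $w=r$, which gives a constant oversampling rate for all spectra. For geometric decay, $w=O(\log n)$ and (1.2) matches the dimension count. Thus the decay that slows down direct methods lets continuation work with the least possible amount of data. To our knowledge, this is the first proof that a polynomial-time method completes a class of square matrices of growing rank at every rate $\mathrm{OS}>1$.

Several ingredients have precedents. Our corrector is a convex problem of the type used in truncated nuclear norm minimization [HZY+13]. Its vector analogues are multi-stage convex relaxation [Zha10] and iterative support detection [WY10], where the benefit of decaying coefficients was already recognized. Dual certificates are due to [CR09], and their construction from independent batches to [Gro11]. The separate treatment of localized and spread vectors follows a standard strategy for smallest singular values [RV09]. Our contribution is an analysis that keeps the constant in front of $\dim\mathcal M_r$ sharp.

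**Outline.** Section 2 describes the geometry and the random model. Section 3 presents the algorithm and reduces its convergence to two null space conditions. Section 4 bounds the condition number of the Riemannian Hessian, and Section 5 deduces the two conditions. Section 6 gives applications to matrices with decaying singular values, including matrices of full rank.

## 2. Riemannian matrix completion

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Further, $\|\cdot\|_1$ is the sum of the absolute values of the entries, $\circ$ is the entrywise product, and $\pi_k$ is the rank-$k$ truncated singular value decomposition.

For $X\in\mathcal M_k$ with singular vectors $\hat U,\hat V\in\mathbb R^{n\times k}$, the orthogonal projection onto the normal space at $X$ is

$$\Pi_X^\perp B=(I-\hat U\hat U^T)\,B\,(I-\hat V\hat V^T).$$

For $X=0$ it is the identity.

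We use the random orthogonal model of [CR09]:

$$A=U\Sigma V^T,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\qquad \sigma_1\ge\dots\ge\sigma_r\ge0,$$

where $U,V\in\mathbb R^{n\times r}$ are independent and uniformly distributed among matrices with orthonormal columns. Their rows are $u_i^T$ and $v_j^T$. The set $\Omega$ is independent of $U,V$ and has *density* $p$, meaning that it contains each index independently with probability $p$. We set

$$T=\{XV^T+UY^T: X,Y\in\mathbb R^{n\times r}\},$$

which is the tangent space $T_A\mathcal M_r$ when $\sigma_r>0$. The orthogonal projections onto $T$ and $T^\perp$ are $\Pi$ and $\Pi^\perp$. Every $Z\in T$ has a representation with $\|X\|_F,\|Y\|_F\le\|Z\|_F$. The Riemannian Hessian of (1.1) at $A$ is $\Pi P_\Omega\Pi$, acting on $T$.

With $\sigma_j=0$ for $j>r$, we call an integer $w\ge1$ a *decay length* if

$$\sigma_{j+w}\le\sigma_j/n\qquad\text{for all }j\ge1. \tag{2.1}$$

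The value $w=r$ always qualifies. No gap between consecutive singular values is assumed.

The condition $\mathrm{OS}\ge1$ is necessary for the following reason. If $|\Omega|<\dim\mathcal M_r$, then outside a null set the restriction of $P_\Omega$ to $\mathcal M_r$ is, in local coordinates, a projection with fibers of positive dimension. A measurable recovery map is correct on at most one point of each fiber. By Fubini's theorem, it succeeds only on a null set.

Throughout, $\varepsilon\in(0,1)$ is fixed and $n$ is sufficiently large in terms of $\varepsilon$. The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

## 3. Continuation for matrix completion

### 3.1. Homotopy and predictor-corrector scheme

We measure residuals in the norm $\|Y\|_\Omega=\min\{\|N\|_*:P_\Omega N=Y\}$ and consider the homotopy

$$f(X,\lambda)=\|P_\Omega X-A_\Omega\|_\Omega+\lambda\operatorname{rank}X .$$

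For large $\lambda$ the minimizer is $X=0$. As $\lambda$ decreases, higher ranks become affordable.

**Correction.** A Gauss–Newton step for $f(\cdot,\lambda)$ on $\mathcal M_k$ minimizes $\|P_\Omega(X+\xi)-A_\Omega\|_\Omega$ over $\xi\in T_X\mathcal M_k$. Since $X\in T_X\mathcal M_k$ and $\|\Pi_X^\perp N\|_*\le\|N\|_*$, this amounts to the semidefinite program

$$\min\{\|\Pi_X^\perp B\|_*: P_\Omega B=A_\Omega\}. \tag{3.1}$$

For $X=0$, this is nuclear norm minimization.

**Prediction.** The tangent part of $B$ corrects $X$, while its normal part indicates the next singular directions. We decrease $\lambda$ and truncate $B$ at a level close to the new value.

> **Algorithm 1.** Input: $\Omega$, $A_\Omega$, $\lambda_0>0$. Set $B_0=0$. For $t=0,1,2,\dots$:
>
> 1. Choose $\mu\in[\lambda_t,2\lambda_t]$ at distance at least $\lambda_t/(4n)$ from all singular values of $B_t$.
> 2. Set $X_t=\pi_k(B_t)$, where $k$ is the number of singular values of $B_t$ above $\mu$.
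> 3. Let $B_{t+1}$ be feasible for (3.1) with $X=X_t$, and optimal up to $n^{-9}\lambda_t$.
> 4. Set $\lambda_{t+1}=\lambda_t/n$.

Step 1 is possible because the excluded values have total length at most $\lambda_t/2$. The algorithm uses neither $r$ nor $w$.

### 3.2. Convergence

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $C_0$ with the following property. Let $n\ge C_0$, $r\le n/\log n$, $w\ge1$, and*

$$n^2p\ \ge\ (1+\varepsilon)\,r(2n-r)+C_0\,n\,(w+\log^5n). \tag{3.2}$$

*With probability at least $1-C_0/n$ over $U,V,\Omega$, the following holds for every $\Sigma$ satisfying (2.1), every perturbation $\Delta\in\mathbb R^{n\times n}$ and every $\lambda_0\ge n^6\|A\|_*$. Algorithm 1, applied to the data $P_\Omega(A+\Delta)$, satisfies*

$$\|B_t-A\|_*\le n^{-6}\lambda_t\qquad\text{for all } t\text{ with }\lambda_t\ge n^8\|\Delta\|_*. \tag{3.3}$$

For exact data the error bound decreases by a factor $n$ at every step. Neither this rate nor (3.2) deteriorates with $\sigma_1/\sigma_r$. We have not tried to optimize the powers of $n$ and $\log n$.

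If $r<\log^5n$, we append zero singular values and random singular vectors until $r=\lceil\log^5n\rceil$. We may therefore assume from now on that

$$\log^5n\le r\le \frac n{\log n},\qquad np\ge(2+\varepsilon)r+C_1\rho,\qquad \rho:=w+\log^5n, \tag{3.4}$$

where $C_1=C_0-4$. For $0\le k\le r$, define

$$E_k=\sum_{k<j\le\min(r,\,k+10w)}(Ue_j)(Ve_j)^T .$$

The randomness enters only through the next lemma, which is proved in Section 5.

**Lemma 3.2.** *Assume (3.4) with $C_1$ sufficiently large. With probability at least $1-C/n$, every $H$ with $P_\Omega H=0$ satisfies*

$$\|H\|_*\le n\|\Pi^\perp H\|_*,\qquad |\langle E_k,H\rangle|\le\tfrac12\|\Pi^\perp H\|_*\quad(0\le k\le r). \tag{3.5}$$

Nuclear norm minimization would need an inequality of the second kind for the whole matrix $UV^T$. Continuation needs it for only $10w$ singular directions at a time. Those with larger singular values are absorbed by the tangent space at $X_t$, and those with smaller ones are still negligible.

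**Lemma 3.3.** *Assume (2.1) and (3.5). If $\|B_t-A\|_*\le n^{-6}\lambda_t$ and $\|\Delta\|_*\le n^{-9}\lambda_t$, then $\|B_{t+1}-A\|_*\le n^{-7}\lambda_t$.*

*Proof.* Write $B=B_t$, $\lambda=\lambda_t$ and $\nu=n^{-9}\lambda$, and let $\mu,k$ be as in the algorithm. Weyl's inequality gives $\sigma_{k+1}\le\mu\le2\lambda$, and $\sigma_k\ge\lambda$ if $k\geq 1$. In particular, $k\le r$.

Let $L,R$ project onto the orthogonal complements of the first $k$ left and right singular vectors of $A$. Define $\hat L,\hat R$ in the same way for $B$. For $k\ge1$ we have $\sigma_k(B)-\sigma_{k+1}\ge\lambda/(4n)$, so Wedin's theorem [Wed72] gives

$$\max\{\|L-\hat L\|,\|R-\hat R\|\}\le\frac{\|B-A\|}{\lambda/(4n)}\le\theta:=4n^{-5}.$$

For $k=0$ the left-hand side vanishes.

Let $A_k=A(I-R)$. From

$$\hat LA_k=(\hat LB)\hat R(I-R)+\hat L(A-B)(I-R)$$

and $\|\hat LB\|\le2\lambda$, we get $\|\hat LA_k\|\le3\lambda\theta$. Likewise $\|A_k\hat R\|\le3\lambda\theta$. Since $A_k=A_kA_k^+A_k$ and $\|A_k^+\|\le1/\lambda$,

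$$\zeta:=\|\hat LA_k\hat R\|_*\le9n\lambda\theta^2=144\nu .$$

By (2.1), we also have

$$\tau:=\sum_{j>k}\sigma_j\le2n\lambda,\qquad \tau':=\sum_{j>k+10w}\sigma_j\le2\nu .$$

Set $H=B_{t+1}-A-\Delta$, so that $P_\Omega H=0$. The matrix $A+\Delta$ is feasible for (3.1), and hence

$$\|\hat L(A+H)\hat R\|_*\le\|\hat LA\hat R\|_*+3\nu\le\zeta+\tau+3\nu. \tag{3.6}$$

For a lower bound, choose $G_0\in T^\perp$ with $\|G_0\|\le1$ and $\langle G_0,H\rangle=\|\Pi^\perp H\|_*$. Let $G=E_k+G_0$. Then $\|G\|\le1$ and $G=LGR$, while (3.5) gives $\langle G,H\rangle\ge\|H\|_*/(2n)$. As $\|\hat LG\hat R-G\|\le2\theta$,

$$\langle G,\hat LH\hat R\rangle\ge\|H\|_*/(4n).$$

Next, $A-A_k=L(A-A_k)R$ and $\|L\hat LL-L\|=\|(I-\hat L)L\|^2\le\theta^2$, and the same bound holds for $R$. Therefore

$$\langle G,\hat L(A-A_k)\hat R\rangle\ge\langle G,A-A_k\rangle-2\theta^2\tau=\tau-\tau'-2\theta^2\tau .$$

Finally, $\langle G,\hat LA_k\hat R\rangle\ge-\zeta$. The sum of these three inner products is at most the left-hand side of (3.6). It follows that

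$$\|H\|_*/(4n)\le2\zeta+2\theta^2\tau+\tau'+3\nu\le357\nu .$$

Thus $\|B_{t+1}-A\|_*\le1429\,n^{-8}\lambda\le n^{-7}\lambda$. ∎

*Proof of Theorem 3.1.* The bound (3.3) holds at $t=0$ by the choice of $\lambda_0$. On the event of Lemma 3.2, Lemma 3.3 carries it from $t-1$ to $t$ whenever $\|\Delta\|_*\le n^{-9}\lambda_{t-1}=n^{-8}\lambda_t$. ∎

## 4. Conditioning of the Riemannian Hessian

**Theorem 4.1.** *Let $\log^5n\le r\le n/\log n$ and let $\Omega_0$ have density $p_0=(2+\varepsilon)r/n$. With probability at least $1-C/n$,*

$$c\,p_0\|Z\|_F^2\le\|P_{\Omega_0}Z\|_F^2\le C\,p_0\|Z\|_F^2\qquad\text{for all }Z\in T.$$

In particular, the Hessian at $A$ is invertible, as assumed in [SK21], with high probability at every fixed rate $\mathrm{OS}>1$. The usual proof of such a bound shows that the Hessian is close to its mean. That argument is not available when the number of samples barely exceeds the dimension. We show instead that the Hessian has few small eigenvalues and that the corresponding eigenspace consists of spread-out matrices. A small additional sample then removes these eigenvalues.

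Write $\Omega_0=\Omega_1\cup\Omega_2$, where the two sets are independent and have densities

$$p_1=d/n,\quad d=(2+\varepsilon/2)r,\qquad\text{and}\qquad p_2\in[\varepsilon r/(2n),\,p_1].$$

Let $N_i=\{j:(i,j)\in\Omega_1\}$, and let $V_S$ consist of the rows of $V$ indexed by $S$. The following facts are proved in Appendix A.

**Lemma 4.2.** *There are constants $\beta>0$, $\gamma<1$ and $\vartheta<1/2$, depending only on $\varepsilon$, such that the following statements and their transposed counterparts hold with probability at least $1-n^{-4}$.*

- *(i) $\|V_S\|\le1/4$ whenever $|S|\le\beta n$.*
- *(ii) For every $i$, the matrix $V_{N_i}^TV_{N_i}$ has its eigenvalues in $[cp_1,Cp_1]$, and every column of $V_{N_i}^+$ has squared norm at most $\gamma/p_1$.*
- *(iii) If $x\in\operatorname{range}V_{N_i}$, $S\subset N_i$ and $|S|\le8\beta d$, then $\|x_S\|^2\le\vartheta\|x\|^2$.*
- *(iv) $|\Omega_1\cap(I\times J)|\le4\beta d\,(|I|+|J|)$ whenever $|I|,|J|\le\beta n$.*

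The constants $\gamma$ and $\vartheta$ are close to $r/(d-r)$ and $r/d$. Both $\gamma<1$ and $\vartheta<1/2$ therefore express the dimension count $d>2r$.

Applying (ii) to the rows of $XV^T$ and to the columns of $UY^T$ gives

$$\|P_{\Omega_1}Z\|_F^2\le Cp_1\|Z\|_F^2\qquad(Z\in T). \tag{4.1}$$

With the same probability, (4.1) holds for $\Omega_2$, which can be enlarged to a set of density $p_1$. This proves the upper bound in Theorem 4.1.

### 4.1. Localized tangent vectors

**Lemma 4.3.** *On the event of Lemma 4.2, every $Z\in T$ satisfies*

$$\|Z\|_F\le C\left(p_1^{-1/2}\|P_{\Omega_1}Z\|_F+\|Z\|_1/n\right).$$

*Proof.* Call $Z=XV^T+UY^T$ *localized* if the nonzero rows of $X$ and $Y$ lie in sets $I$ and $J$ of size at most $\beta n$. We treat this case first.

View $\Omega_1$ as a bipartite graph on rows and columns. By (iv), every nonempty subgraph on $I\cup J$ has a vertex of degree at most $8\beta d$. Repeatedly remove such a vertex and assign to it its remaining edges within $I\times J$. Assign every other edge of $\Omega_1$ to an endpoint outside $I\cup J$. Each vertex of $I\cup J$ then owns at most $8\beta d$ edges.

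Let $F=P_{\Omega_1}(XV^T)$ and $G=P_{\Omega_1}(UY^T)$. By (iii), the edges owned by rows carry at most a fraction $\vartheta$ of $\|F\|_F^2$. Likewise, those owned by columns carry at most a fraction $\vartheta$ of $\|G\|_F^2$. Restricting to the latter edges gives

$$\|F+G\|_F\ge\sqrt{1-\vartheta}\,\|F\|_F-\sqrt\vartheta\,\|G\|_F .$$

Restricting to the former gives the same inequality with $F$ and $G$ exchanged. We add the two and use $\vartheta<1/2$ and (ii):

$$\|P_{\Omega_1}Z\|_F\ge c\sqrt{p_1}\,(\|X\|_F+\|Y\|_F)\ge c\sqrt{p_1}\,\|Z\|_F. \tag{4.2}$$

Now let $Z\in T$ be arbitrary. Let $I$ and $J$ be the rows and columns whose $\ell_1$ norm exceeds $\|Z\|_1/(\beta n)$, so that $|I|,|J|\le\beta n$. Let $Z'$ be the block of $Z$ on $I^c\times J^c$, and let $U'=U_{I^c}$ and $V'=V_{J^c}$.

A row $z$ of $Z'$ has at most $\beta n$ entries of modulus above $\|z\|_1/(\beta n)$. Its other entries have Euclidean norm at most $\|z\|_1/\sqrt{\beta n}$. Hence (i) gives $\|V'^Tz\|\le\|z\|/4+\|Z\|_1/(\beta n)^{3/2}$. Summing over the rows, and arguing likewise for the columns, we obtain

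$$\|Z'V'\|_F+\|Z'^TU'\|_F\le\tfrac12\|Z'\|_F+C\|Z\|_1/n. \tag{4.3}$$

Since $Z\in T$, we have $Z'=X'V'^T+U'Y'^T$ with

$$X'=Z'V'(V'^TV')^{-1},\qquad Y'^T=(U'^TU')^{-1}U'^T\big(Z'-Z'V'V'^+\big).$$

By (i), both inverses have norm at most $16/15$. Combining (4.3) with $\|Z'\|_F\le\|X'\|_F+\|Y'\|_F$ therefore gives $\|X'\|_F+\|Y'\|_F\le C\|Z\|_1/n$. Extending $X'$ and $Y'$ by zero rows produces $\tilde Z\in T$ that agrees with $Z$ on $I^c\times J^c$ and satisfies $\|\tilde Z\|_F\le C\|Z\|_1/n$.

Write $Z-\tilde Z=XV^T+UY^T$. Then $X_{I^c}V'^T+U'Y_{J^c}^T=0$. As $U'$ and $V'$ have full column rank, $X_{I^c}=U'M$ and $Y_{J^c}=-V'M^T$ for some $M$. Replacing $(X,Y)$ by $(X-UM,\,Y+VM^T)$ shows that $Z-\tilde Z$ is localized. The lemma follows from (4.2) for $Z-\tilde Z$ and (4.1) for $\tilde Z$. ∎

### 4.2. Counting small eigenvalues

Let $\mathcal H=p_1^{-1}\Pi P_{\Omega_1}\Pi$, acting on $T$.

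**Lemma 4.4.** *Fix $\eta\in(0,1)$ and let $D$ be the number of eigenvalues of $\mathcal H$ below $\eta$. For $n$ large in terms of $\varepsilon$ and $\eta$, we have $D\le C\eta nr$ with probability at least $1-C/(\eta^2n)$. The constant $C$ does not depend on $\eta$.*

*Proof.* Condition on $U,V$ such that Lemma 4.2 fails with conditional probability at most $n^{-2}$. By Markov's inequality, this excludes an event of probability at most $n^{-2}$.

Let $\mathcal G$ be the inverse of $\mathcal H+\eta$ on $T$. Define $\mathcal G_i$ in the same way after deleting the samples in row $i$. Then $\mathcal G\preceq\mathcal G_i\preceq1/\eta$, the difference $\mathcal G_i-\mathcal G$ has rank at most $|N_i|$, and $\mathcal G_i$ is independent of $N_i$.

Given $\Omega_1$, let $Z$ be a centered Gaussian element of $T$ with covariance $\mathcal G$. Decompose its $i$th row as

$$z=Vx_i+y_i,\qquad V^Ty_i=0 .$$

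Because $Z\in T$, we have $y_i=(I-VV^T)Z^TUu_i$. Thus $Z\mapsto y_i$ is a linear map of norm at most $\|u_i\|$. Let $K^{(i)}$ be the covariance that $y_i$ would have if $Z$ had covariance $\mathcal G_i$. This matrix is independent of $N_i$ and satisfies

$$\operatorname{Cov}(y_i)\preceq K^{(i)},\qquad \|K^{(i)}\|\le\frac{\|u_i\|^2}{\eta},\qquad \operatorname{Tr}K^{(i)}\le\mathbb E_Z\|y_i\|^2+|N_i|\frac{\|u_i\|^2}{\eta}. \tag{4.4}$$

Write $N=N_i$ and $K=K^{(i)}$, and suppose that (ii) holds. Then

$$x_i=V_N^+z_N-V_N^+(y_i)_N .$$

The quadratic form of $\mathcal H+\eta$ dominates $p_1^{-1}\|z_N\|^2$, so $\operatorname{Cov}(z_N)\preceq p_1I$. The first term therefore has mean square at most $p_1\|V_N^+\|_F^2\le Cr$. Choose $\delta>0$ with $\gamma':=(1+\delta)\gamma<1$, and set $M=(V_N^+)^TV_N^+$. Young's inequality gives

$$\mathbb E_Z\|x_i\|^2\le(1+\delta)\operatorname{Tr}(MK_{NN})+Cr .$$

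By (ii), $M_{jj}\le\gamma/p_1$ and $\|M\|_F\le C\sqrt r/p_1$. Consequently,

$$\operatorname{Tr}(MK_{NN})\le\frac\gamma{p_1}\sum_{j\in N}K_{jj}+\frac{C\sqrt r}{p_1}\Big(\sum_{j,l\in N,\ j\ne l}K_{jl}^2\Big)^{1/2}.$$

The right-hand side is nonnegative for every $N$. Since $K$ is independent of $N$, its expectation over $N$ is at most

$$\gamma\operatorname{Tr}K+C\sqrt r\,\|K\|_F\le\gamma\operatorname{Tr}K+C\sqrt{rn}\,\|u_i\|^2/\eta .$$

We now sum over $i$, using (4.4) and $\sum_i\|u_i\|^2=r$. The terms containing $1/\eta$ add up to at most $Cr\sqrt{rn}/\eta=o(nr)$. The event on which (ii) fails contributes at most $n^{-2}\cdot2nr/\eta$. Taking expectations over $Z$ and $\Omega_1$, we find

$$\mathbb E\|ZV\|_F^2\le\gamma'\,\mathbb E\|Z(I-VV^T)\|_F^2+Cnr\le\gamma'\,\mathbb E\|U^TZ\|_F^2+Cnr .$$

The last step uses $Z(I-VV^T)=UU^TZ(I-VV^T)$. The argument for columns gives the same inequality with $ZV$ and $U^TZ$ exchanged. Since $\gamma'<1$,

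$$\mathbb E\operatorname{Tr}\mathcal G=\mathbb E\|Z\|_F^2\le\mathbb E\|ZV\|_F^2+\mathbb E\|U^TZ\|_F^2\le Cnr .$$

As $D\le2\eta\operatorname{Tr}\mathcal G$, we obtain $\mathbb ED\le C\eta nr$. Deleting the samples in row $i$ changes $D$ by at most $|N_i|$. The Efron–Stein inequality therefore gives $\operatorname{Var}D\le\sum_i\mathbb E|N_i|^2\le2nd^2$. Chebyshev's inequality, with deviation $\eta nr$, concludes the proof. ∎

### 4.3. Proof of Theorem 4.1

Condition on $U,V,\Omega_1$ satisfying the three preceding lemmas, for a small $\eta$ to be chosen. Let $\mathcal K\subset T$ be spanned by the eigenvectors of $\mathcal H$ with eigenvalue below $\eta$. For small $\eta$, Lemma 4.3 gives $\|Z\|_1\ge cn\|Z\|_F$ on $\mathcal K$. Hence

$$p_2\|Z\|_1\ge c_1r\|Z\|_F\qquad(Z\in\mathcal K),$$

where $c_1>0$ does not depend on $\eta$.

Let $\chi$ be the indicator matrix of $\Omega_2$, and put

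$$\phi=\sup_{Z\in\mathcal K,\ \|Z\|_F\le1}\ \sum_{i,j}(p_2-\chi_{ij})|Z_{ij}| .$$

Let $s$ be a matrix of independent random signs. Symmetrization and the contraction principle [BLM13, Chapter 11] give

$$\mathbb E\phi\le2\,\mathbb E\sup_{Z\in\mathcal K,\ \|Z\|_F\le1}\langle s\circ\chi,Z\rangle\le2\sqrt{p_2D}\le C\sqrt\eta\,r .$$

Fix $\eta$, depending only on $\varepsilon$, so that this is at most $c_1r/4$. The function $\phi$ is convex and $1$-Lipschitz in the independent variables $\chi_{ij}\in[0,1]$. It thus satisfies $\mathbb P(\phi>\mathbb E\phi+t)\le e^{-t^2/2}$ [BLM13, Theorem 6.10]. With probability at least $1-1/n$, we therefore have $\phi\le c_1r/2$ and $|\Omega_2|\le Cnr$. In that case,

$$\|P_{\Omega_2}Z\|_F\ge\frac{\|P_{\Omega_2}Z\|_1}{\sqrt{|\Omega_2|}}\ge c\sqrt{p_1}\,\|Z\|_F\qquad(Z\in\mathcal K).$$

Split an arbitrary $Z\in T$ as $Z_0+Z_1$, with $Z_0\in\mathcal K$ and $Z_1\perp\mathcal K$. The definition of $\mathcal K$ and (4.1) for $\Omega_2$ give

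$$\|P_{\Omega_1}Z\|_F\ge\sqrt{\eta p_1}\,\|Z_1\|_F,\qquad \|P_{\Omega_2}Z\|_F\ge\sqrt{p_1}\,\big(c\|Z_0\|_F-C\|Z_1\|_F\big).$$

Both left-hand sides are at most $\|P_{\Omega_0}Z\|_F$, which proves the lower bound. ∎

## 5. Null space conditions

To prove Lemma 3.2 we need two further tools. The first is proved in Appendix A.

**Lemma 5.1.** *Assume (3.4). With probability at least $1-n^{-4}$, all rows of $U$ and $V$ have squared norm at most $Cr/n$, and every $E=E_k$ has the following properties. Its rows and columns have squared norm at most $C\rho/n$, and*

$$\max_{i,j}E_{ij}^2\le\frac{C\rho\log n}{n^2},\qquad \|E\circ Z\|_F^2\le\frac{C\rho}{n^2}\|Z\|_F^2\quad(Z\in T).$$

The second is the matrix concentration inequality of Brailovskaya and van Handel [BvH24, Section 2]. Let $W$ be a sum of independent centered $n\times n$ matrices, each of norm at most $b$, and set

$$a^2=\max\{\|\mathbb EWW^T\|,\|\mathbb EW^TW\|\},\qquad v^2=\sup_{\|M\|_F=1}\mathbb E\langle W,M\rangle^2 .$$

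Applied to the symmetric dilation of $W$, their result states that, with probability at least $1-Cne^{-t}$,

$$\|W\|\le2a+C\big(\sqrt{av}\,\log^{3/4}n+v\sqrt t+a^{2/3}b^{1/3}t^{2/3}+bt\big).$$

We take $t=5\log n$ and use Young's inequality. With probability at least $1-n^{-3}$,

$$\|W\|\le C\,\big(a+v\log^{3/2}n+b\log^2n\big). \tag{5.1}$$

*Proof of Lemma 3.2.* By (3.4), we may assume that $\Omega$ contains independent sets $\Omega_0$ and $\Omega_3$ of densities $p_0=(2+\varepsilon)r/n$ and $q=C_1\rho/n$. Condition on $U,V,\Omega_0$ such that Theorem 4.1 and Lemma 5.1 hold and every row and column of $\Omega_0$ has at most $2np_0$ elements. This event has probability at least $1-C/n$. The constants $C$ below do not depend on $C_1$.

Let $P_\Omega H=0$. Then $P_{\Omega_0}\Pi H=-P_{\Omega_0}\Pi^\perp H$. Since $\Pi H$ has rank at most $2r$, Theorem 4.1 gives

$$\|\Pi H\|_*\le\sqrt{2r}\,\|\Pi H\|_F\le C\sqrt n\,\|\Pi^\perp H\|_F .$$

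This implies the first inequality in (3.5).

For the second, define

$$\mathcal Y=P_{\Omega_0}(\Pi P_{\Omega_0}\Pi)^{-1}\Pi,$$

with the inverse taken on $T$. This operator produces matrices supported on $\Omega_0$, and $\Pi\mathcal Y=\Pi$. By Theorem 4.1,

$$\|\mathcal YM\|_F^2\le\frac C{p_0}\|\Pi M\|_F^2,\qquad \mathcal Y^*M\in T,\qquad \|\mathcal Y^*M\|_F^2\le\frac C{p_0}\|P_{\Omega_0}M\|_F^2. \tag{5.2}$$

Fix $E=E_k$ and set

$$Q=q^{-1}P_{\Omega_3}E-E,\qquad W=Q-\mathcal YQ .$$

Then $W\in T^\perp$, and $E+W$ is supported on $\Omega$. Hence $\langle E,H\rangle=-\langle W,\Pi^\perp H\rangle$, and it suffices to prove $\|W\|\le1/2$.

If $\chi$ is the indicator matrix of $\Omega_3$, then $W$ is the sum of the independent centered matrices

$$(\chi_{ij}/q-1)\,E_{ij}\,\big(e_ie_j^T-\mathcal Y(e_ie_j^T)\big).$$

We have $\|\Pi(e_ie_j^T)\|_F^2\le\|u_i\|^2+\|v_j\|^2\le Cp_0$. By (5.2), we can therefore take

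$$b=\frac{C\sqrt{\rho\log n}}{nq}\le\frac C{C_1\log^2n}.$$

For every matrix $M$, Lemma 5.1 and (5.2) give

$$\mathbb E\langle W,M\rangle^2\le\frac1q\|E\circ(M-\mathcal Y^*M)\|_F^2\le\frac2q\|E\circ M\|_F^2+\frac{C}{C_1np_0}\|P_{\Omega_0}M\|_F^2. \tag{5.3}$$

It follows that

$$v^2\le\frac C{C_1}\Big(\frac{\log n}n+\frac1r\Big)\le\frac C{C_1r}.$$

For a unit vector $x$, apply (5.3) to $M=xe_j^T$ and sum over $j$. The bounds on the rows of $E$ and of $\Omega_0$ yield

$$x^T\,\mathbb E[WW^T]\,x\le\frac{C\rho}{nq}+\frac C{C_1}\le\frac C{C_1}.$$

The same holds for $W^TW$, so $a^2\le C/C_1$. Now (5.1) gives $\|W\|\le C/\sqrt{C_1}$, which is at most $1/2$ for large $C_1$. A union bound over $k$ completes the proof. ∎

## 6. Application to matrices with decaying singular values

### 6.1. Matrices of low rank

For exact data, $\lambda_0$ can be computed from the observations. Since $A\in T$, Theorem 4.1 gives $\|A\|_*\le n\|A_\Omega\|_F$. Thus $\lambda_0=n^7\|A_\Omega\|_F$ is admissible in Theorem 3.1.

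**Corollary 6.1.** *Let $\log^5n\le r\le n/\log n$, and run Algorithm 1 on exact data with this $\lambda_0$. In each of the following cases, with probability $1-O(1/n)$,*

$$\|B_t-A\|_F\le n^{1-t}\|A\|_F\qquad\text{for all }t.$$

- *(i) The singular values are arbitrary, and $n^2p\ge C_2\dim\mathcal M_r$ for a sufficiently large absolute constant $C_2$.*
- *(ii) There is a decay length with $w+\log^5n=o(r)$, and $n^2p\ge(1+\varepsilon)\dim\mathcal M_r$ for some fixed $\varepsilon\in(0,1)$.*

*Proof.* For (i), apply Theorem 3.1 with $w=r$ and $\varepsilon=1/2$. For (ii), apply it with $\varepsilon/2$. ∎

By the dimension count of Section 2, the factor $1+\varepsilon$ in (ii) cannot be replaced by $1-\varepsilon$. The decay required in (ii) can be much slower than a fixed geometric rate. For example, singular values spaced logarithmically between $1$ and $n^{-K}$ have decay length $\lceil r/K\rceil$, so it is enough that $K\to\infty$ arbitrarily slowly.

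### 6.2. Matrices of full rank

The test matrix in [SK21] has decaying singular values but is not of low rank. In our random model, such matrices admit an almost optimal rank-$k$ approximation from essentially $\dim\mathcal M_k$ entries.

**Corollary 6.2.** *Let $\tilde A\in\mathbb R^{n\times n}$ have independent, uniformly distributed orthogonal matrices of singular vectors, and positive singular values satisfying (2.1). Assume $k+12w\le n/\log n$ and*

$$n^2p\ge(1+\varepsilon)\dim\mathcal M_k+Cn(w+\log^5n)$$

*with $C$ sufficiently large. Run Algorithm 1 on $P_\Omega\tilde A$ with $\lambda_0\ge n^6\|\tilde A\|_*$, and stop at the first $t$ with $\sigma_{k+1}(B_t)\ge\lambda_t$. With probability at least $1-C/n$, we have $t\le1+\log_n(2\lambda_0/\sigma_{k+1})$ and*

$$\|\tilde A-\pi_k(B_t)\|_F\le(1+n^{-5})\min_{X\in\mathcal M_k}\|\tilde A-X\|_F .$$

*Proof.* Apply Theorem 3.1 with $r=k+12w$, $A=\pi_r(\tilde A)$ and $\Delta=\tilde A-A$. By (2.1), $\|\Delta\|_*\le n^{-11}\sigma_{k+1}$.

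Suppose that $\|B_t-A\|_*\le n^{-6}\lambda_t$ and that the algorithm does not stop at $t$. Weyl's inequality gives $\sigma_{k+1}\le2\lambda_t$, so $\lambda_{t+1}\ge n^8\|\Delta\|_*$. The error bound (3.3) therefore holds up to the stopping time, and the bound on $t$ follows.

At the stopping time, Weyl's inequality gives $\lambda_t\le2\sigma_{k+1}$. Hence $\|B_t-\tilde A\|_F\le3n^{-6}\sigma_{k+1}$. The claim now follows from

$$\|\tilde A-\pi_k(B_t)\|_F\le\|\tilde A-\pi_k(\tilde A)\|_F+2\|B_t-\tilde A\|_F$$

and $\sigma_{k+1}\le\|\tilde A-\pi_k(\tilde A)\|_F$. ∎

## 7. Conclusions

We have shown that continuation completes a matrix with random singular vectors and decaying singular values at every oversampling rate above one. Two facts are responsible. The Riemannian Hessian remains well conditioned at every such rate, and each continuation step has to find only a few new singular directions.

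The result has limits. For a flat spectrum we obtain a constant oversampling rate, but not the sharp one. The proof uses the randomness of the singular vectors, so it does not cover deterministic kernel matrices. The bounds on the effect of noise lose polynomial factors in $n$. Finally, our corrector is a semidefinite program, which is more expensive than the Newton corrections of [SK21]. Whether a homotopy for the least squares problem (1.1) attains the same threshold remains open.

## Appendix A. Proofs of Lemmas 4.2 and 5.1

We use two standard consequences of Gaussian comparison and concentration; see [DS01]. Let $\Gamma$ be an $m\times s$ standard Gaussian matrix and let $F$ be a fixed matrix. Each of the inequalities

$$\|F\Gamma\|\le\|F\|_F+\|F\|(\sqrt s+t),\qquad \sigma_{\min}(\Gamma)\ge\sqrt m-\sqrt s-t \tag{A.1}$$

fails with probability at most $e^{-t^2/2}$.

We realize $V=\Gamma R^{-1}$ through the QR decomposition of an $n\times r$ standard Gaussian matrix. By (A.1), the singular values of $R$ are $(1+o(1))\sqrt n$. This estimate and each one below fail with probability at most $n^{-10}$, which permits union bounds over rows, columns and $k$.

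*Proof of Lemma 4.2.* (i) Apply (A.1) to $\Gamma_S$ with $t^2=4\beta n\log(e/\beta)$, and take a union bound over the at most $(e/\beta)^{\beta n}$ sets $S$. The resulting bound on $\|V_S\|$ is below $1/4$ for small $\beta$, because $r=o(n)$.

(ii) By Chernoff's inequality, $m=|N_i|=(1+o(1))d$. Condition on $N=N_i$. The eigenvalue bounds follow from (A.1) for $\Gamma_N$, which also gives $\|\Gamma_N^+\|\le C/\sqrt r$.

Each diagonal entry of $(\Gamma_N^T\Gamma_N)^{-1}$ is the reciprocal of a $\chi^2$ variable with $m-r+1$ degrees of freedom. Therefore

$$\|\Gamma_N^+\|_F^2=(1+o(1))\frac r{d-r}=\frac{1+o(1)}{1+\varepsilon/2}.$$

By orthogonal invariance, each column of $\Gamma_N^+$ is distributed as $\Gamma_N^+y$, where $y$ is an independent uniform unit vector. Concentration on the sphere gives

$$\|\Gamma_N^+y\|\le\frac{\|\Gamma_N^+\|_F+C\|\Gamma_N^+\|\sqrt{\log n}}{\sqrt m}.$$

Since $V_N^+=R\,\Gamma_N^+$, the claim holds with $\gamma=1/(1+\varepsilon/4)$.

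(iii) It suffices to take $|S|=s=\lfloor8\beta d\rfloor$. The range of $V_N$ is a uniformly distributed $r$-dimensional subspace of $\mathbb R^m$. The maximum of $\|x_S\|/\|x\|$ on it is thus distributed as the norm of an $s\times r$ block of a uniformly distributed $m\times m$ orthogonal matrix. After transposition, this block consists of $r$ rows of a uniformly distributed $m\times s$ matrix with orthonormal columns. By (A.1), its norm is at most

$$\frac{\sqrt r+\sqrt s+t}{\sqrt m-\sqrt s-t}$$

with probability at least $1-2e^{-t^2/2}$. The choice $t^2=4s\log(em/s)$ allows a union bound over $S$. As $n\to\infty$ and then $\beta\to0$, the square of this ratio tends to $r/d<1/2$.

(iv) Let $s=|I|+|J|\le2\beta n$. The number of samples in $I\times J$ is binomial with mean at most $p_1s^2/4\le\beta ds/2$. It exceeds $4\beta ds$ with probability at most $(e/8)^{4\beta ds}\le e^{-4\beta ds}$. There are at most $(2n)^s$ pairs $(I,J)$ of total size $s$, and $d\ge\log^5n$, so a union bound applies. ∎

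*Proof of Lemma 5.1.* A row of $U$ or $V$ consists of $r$ coordinates of a uniform unit vector in $\mathbb R^n$. Any fixed $s$ of these coordinates have squared norm at most $C(s+\log n)/n$. This gives the bounds on the rows of $U$ and $V$.

The $i$th row of $E$ is $(Vh)^T$, where $h$ retains at most $10w$ fixed coordinates of $u_i$. Hence $\|Vh\|^2=\|h\|^2\le C\rho/n$.

Condition on $U$. Since the law of $V$ is invariant under right multiplication by orthogonal matrices, we may assume $h=\|h\|e_1$. Then $Vh=\|h\|\,g/\|g\|$, where $g$ is the first column of $\Gamma$. We have

$$n/2\le\|g\|^2\le2n,\qquad \max_jg_j^2\le C\log n,\qquad \sum_jg_j^4\le Cn .$$

The first two estimates prove the bound on the entries of $E$. We use the third for the first column of $\operatorname{diag}(g)\Gamma$, and (A.1) for the remaining columns. As $r\le n/\log n$, this gives

$$\|\operatorname{diag}(g)\Gamma\|\le C\sqrt n+C\sqrt{r\log n}\le C\sqrt n .$$

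Consequently, $\|\operatorname{diag}(Vh)V\|\le C\|h\|/\sqrt n\le C\sqrt\rho/n$. Applying this to each row yields

$$\|E\circ(XV^T)\|_F\le\frac{C\sqrt\rho}{n}\|X\|_F .$$

The same argument applies to the columns of $E$ and to $UY^T$, and the bound on $T$ follows. ∎
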